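\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{assum}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cK}{\mathcal K}

\begin{document}
\title{A Short Proof of Output-Feedback Stability for Coupled Wave PDE-ODE Systems\\ on a Time-varying Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cable of a deep-sea construction vessel is modeled by two coupled wave PDEs on a time-varying domain, with an ODE at the uncontrolled boundary. Wang and Krstic designed a collocated output-feedback controller for this system. For their design, with the sign of one observer gain corrected, we give a short self-contained proof that the closed loop is exponentially stable and that the inputs are bounded and decay exponentially. We assume bounded couplings, distinct $C^1$ wave speeds, a bounded length that grows more slowly than the waves travel, an input gain with bounded inverse, and a stabilizable and detectable ODE. The estimates hold for every locally bounded solution. Such solutions exist for all bounded data if the length also shrinks more slowly than the waves travel. Gronwall's inequality in the spatial variable replaces the inverse transformations, the strict Lyapunov functionals and the derivative estimates of the original proof. Detectability fails for the vessel model itself, and for that model we prove the same conclusions up to a constant displacement.
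\end{abstract}

\begin{IEEEkeywords}
wave PDE, moving boundary, backstepping, output feedback, method of characteristics.
\end{IEEEkeywords}

\section{Introduction}

\paragraph{Deep-sea construction vessels}
A deep-sea construction vessel (DCV) lowers a payload to the seafloor on a long cable. The cable vibrates longitudinally and laterally, its length changes, and only its upper end can be actuated or measured. Wang and Krstic \cite{WK} designed an observer-based controller for this problem. Their main result \cite[Theorem 4]{WK} states that the closed loop is exponentially stable and that the inputs are bounded and converge exponentially. Its proof solves three kernel systems, inverts the controller and observer transformations, and tunes three Lyapunov functionals. One of these is for the differentiated system and serves to bound the inputs.

\paragraph{Backstepping for coupled transport PDEs}
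On a fixed domain, general heterodirectional systems were stabilized in \cite{HDVK,HVDK}. State feedback for such systems with a boundary ODE was given in \cite{DBHK}, and output feedback with anti-collocated sensing in \cite{DGK}. From \cite{HDVK,HVDK,DBHK} we take three ideas: transforming only the actuated states, emptying a triangular cascade in finite time, and ordering the kernel characteristics by a monotone function. Defining solutions along characteristics and constructing them by a weighted contraction is also standard; see \cite{CN}.

\paragraph{Solving hyperbolic PDEs in the spatial direction}
Exchanging the roles of time and space is a classical tool in controllability \cite{LR}. The closest use of it to ours is \cite{SAC}, where a predictive controller and an observer for $2\times2$ PDE-ODE systems are built by integrating away from a boundary. In \cite{MW}, the state of a $2\times2$ PDE-ODE system is parametrized by its boundary output to obtain an observer form. Both papers treat a fixed domain. We apply this idea to the given backstepping loop of \cite{WK}, on its time-varying domain.

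\paragraph{Contribution}
\begin{itemize}
\item The main simplification concerns the observer. We define its target variable by transporting the output error backward from the measured boundary, instead of inverting an integral transformation. Uniqueness in the spatial direction then shows that, after a finite time, the whole error is generated by one homogeneous ODE.
\item A second spatial Gronwall argument bounds the plant pointwise, so the state and the inputs are estimated together. Any decay rate below the stability margins of the two ODE design matrices is attained. The existence of the kernels is proved directly.
\item Two points in \cite{WK} need correction. One observer gain has the wrong sign (Remark \ref{rem:sign}). Also, the observability hypothesis cannot hold for the DCV matrices (Remark \ref{rem:obs}), so the theorem is vacuous if read literally. We prove it for every stabilizable and detectable boundary ODE, and we treat the DCV in Corollary \ref{cor:dcv}.
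\end{itemize}
Table \ref{tab} compares the two proofs.

\begin{table}[!ht]
\centering
\caption{Ingredients of the two proofs.}\label{tab}
\begin{tabular}{lcc}
\hline
 & \cite{WK} & This paper\\
\hline
Direct kernel systems & 3 & 2\\
Inverse transformations & 2 & 0\\
Strict Lyapunov functionals & 3 & 0 (one growth bound)\\
Estimates of derivatives of the state & yes & no\\
Existence of kernels & from \cite{DBHK} & one contraction\\
\hline
\end{tabular}
\end{table}

\paragraph{Organization}
Section \ref{sec:problem} states the plant and the assumptions. Sections \ref{sec:state} and \ref{sec:observer} treat the state feedback and the observer. The main theorem is proved in Section \ref{sec:output} and adapted to the DCV in Section \ref{sec:dcv}. Section \ref{sec:end} concludes, and the Appendix contains the existence proofs.

\paragraph{Notation}
We write $|\cdot|$ for the Euclidean norm, $(a;b)$ for $a$ stacked above $b$, and often $l$ for $l(t)$. The letter $c$ denotes positive constants that may change from line to line. They are independent of time and of the solution.

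\section{Problem Formulation}\label{sec:problem}

\subsection{General plant}
Let $\eta=(u;w)$ collect the longitudinal and lateral displacements on $\Omega=\{(x,t):t\ge0,\ 0\le x\le l(t)\}$. The plant \cite[(27)--(32)]{WK} is
\begin{align}
\eta_{tt}&=Q(x)^2\eta_{xx}+D_1(x)\eta_x+D_2(x)\eta_t,\label{w1}\\
\eta_{tt}(0,t)&=D_3\eta_t(0,t)+D_4\eta_x(0,t),\label{w2}\\
2Q(l)\eta_x(l,t)&=R(l)U(t).\label{w3}
\end{align}
All matrices are $2\times2$, with $Q=\operatorname{diag}(Q_1,Q_2)$ and $R$ diagonal. The input is $U(t)$ and the measurement is $\eta_t(l,t)$.

\begin{assum}\label{a1}
$D_1,D_2$ are bounded Borel functions on $[0,L]$. The speeds $Q_1,Q_2\in C^1[0,L]$ are positive and nowhere equal.
\end{assum}
We number the components so that $Q_1>Q_2$, and put $q=\min Q_2$.

\begin{assum}\label{a2}
$l$ is Lipschitz, $0<l\le L$, and $\underline M\le\dot l\le\overline M<q$, where $\underline M$ may be arbitrarily negative. The matrix $R(l(t))^{-1}$ exists and is bounded.
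\end{assum}
These are Assumptions 1--4 of \cite{WK}. The bound on $R^{-1}$ is implicit there, and we use it only to estimate $U$.

\subsection{Reformulated plant}
Put $p=\eta_t-Q\eta_x$, $r=\eta_t+Q\eta_x$, $z=(p;r)$ and $W=(\eta(0,t);\eta_t(0,t))$. Then \eqref{w1}--\eqref{w3} become
\begin{align}
z_t+\Lambda(x)z_x&=T(x)z,\label{p1}\\
p(0,t)&=CW(t)-r(0,t),\label{p2}\\
\dot W(t)&=AW(t)+Br(0,t),\label{p3}\\
r(l,t)&=R(l)U(t)+p(l,t),\label{p4}
\end{align}
where
\begin{gather}
\Lambda=\begin{bmatrix}Q&0\\0&-Q\end{bmatrix},\qquad
T=\begin{bmatrix}T_b&T_a\\T_b&T_a\end{bmatrix},\notag\\
T_a=\tfrac12(D_2+D_1Q^{-1}-Q'),\qquad T_b=D_2-T_a,\notag\\
A=\begin{bmatrix}0&I\\0&D_3-D_4Q(0)^{-1}\end{bmatrix},\quad
B=\begin{bmatrix}0\\D_4Q(0)^{-1}\end{bmatrix},\notag\\
C=\begin{bmatrix}0&2I\end{bmatrix}.\label{ABC}
\end{gather}
We write $\Lambda_j$ for the diagonal entries of $\Lambda$, and $\bar T_a,\bar T_b$ for the diagonal parts of $T_a,T_b$. For $Z(t)=(z(\cdot,t),W(t))$ set
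\begin{align*}
\|Z(t)\|^2&=\int_0^{l}|z(x,t)|^2dx+|W(t)|^2,\\
\|Z(t)\|_\infty&=\sup_{0\le x\le l}|z(x,t)|+|W(t)|.
\end{align*}
Since $|z|^2=2|\eta_t|^2+2|Q\eta_x|^2$, the quantity $\|Z\|^2$ is equivalent to the one estimated in \cite{WK}, namely
\[
\Xi=\int_0^l(|\eta_t|^2+|\eta_x|^2)\,dx+|W|^2 .
\]

Until Section \ref{sec:dcv}, $W$ may have any dimension and $A,B,C$ are arbitrary matrices of matching sizes.

\begin{assum}\label{a3}
$(A,B)$ is stabilizable and $(A,C)$ is detectable. The matrices $\kappa,L_0$ and the number $\sigma>0$ are chosen so that all eigenvalues of $A+B\kappa$ and $A-L_0C$ have real part less than $-\sigma$.
\end{assum}

\begin{remark}\label{rem:obs}
Assumption 5 of \cite{WK} asks for controllability and observability, which is stronger. For the matrices \eqref{ABC}, however, both $A$ and $C$ annihilate every vector $(\eta_0;0)$, so even detectability fails: velocity measurements cannot reveal a rigid translation. Assumption \ref{a3} can be met, for example, if $D_4$ is invertible and a restoring term $D_0\eta(0,t)$ with invertible $D_0$ is added to \eqref{w2}.
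\end{remark}

\subsection{Solutions and characteristics}
All first-order PDEs below, including those for the kernels, are understood along characteristics. A \emph{solution} is a locally bounded Borel function, each component of which is absolutely continuous on each of its characteristic segments and satisfies its equation almost everywhere on that segment. Boundary conditions on $\Omega$ hold for all $t>0$. This includes solutions that are continuous in time with $(\eta,\eta_t)\in H^2\times H^1$, the space used in \cite{WK}, since $z$ is then continuous.

Fix $\tau>L/q$. A characteristic crosses $[0,L]$ in less time than $\tau$. Assumption \ref{a2} gives two facts about the characteristics through a point of $\Omega$.
\begin{itemize}
\item[(C1)] A characteristic of $p$, followed forward, meets $x=l(t)$ exactly once. Followed backward, it stays in $\Omega$ until it reaches $x=0$ or $t=0$.
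\item[(C2)] A characteristic of $r$, followed backward, stays in $\Omega$ until it first meets $x=l(t)$ or $t=0$.
\end{itemize}
We also need Leibniz's rule for such solutions.

\begin{lem}\label{lem:leib}
Let $\gamma\in C^1[0,L]$ have no zeros, and let $a(t)\le b(t)$ be Lipschitz on $[t_1,t_2]$ with values in $[0,L]$. Suppose $v_t+(\gamma v)_y=f$ for $a(t)\le y\le b(t)$, with $v,f$ bounded and Borel. Then $\int_a^bv\,dy$ is Lipschitz in $t$ and, almost everywhere,
\begin{align*}
\frac d{dt}\int_a^bv\,dy=\int_a^bf\,dy&+(\dot b-\gamma(b))v(b,t)\\
&-(\dot a-\gamma(a))v(a,t).
\end{align*}
\end{lem}

\begin{proof}
Use the coordinate $\xi=\int_0^y|\gamma|^{-1}-t\operatorname{sgn}\gamma$ and replace $v,f$ by $|\gamma|v,|\gamma|f$. This reduces the claim to the case $v_t=f$, with zero speed. The area formula \cite[Sec.~3.3]{EG} states that
\[
\int h\,|\dot b|\,dt=\int\sum_{t:\,b(t)=\xi}h(t)\,d\xi
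\]
for bounded Borel $h$, and likewise for $a$. In particular, almost every line $\xi=\text{const}$ meets the two boundaries finitely often and transversally. Integrate $v_t=f$ over the parts of this line inside the region, and then integrate in $\xi$. With $h=v(b,t)\operatorname{sgn}\dot b$, the crossings of $b$ contribute $\int v(b,t)\dot b\,dt$, and those of $a$ contribute $-\int v(a,t)\dot a\,dt$. This is the claim in integrated form.
\end{proof}

\section{State-feedback control design}\label{sec:state}

\subsection{Backstepping design}
The \emph{controller kernels} are a bounded function $k(x,y)=[F\ \ N]$ on $0\le y\le x\le L$, with $2\times2$ blocks, and a Lipschitz function $\lambda(x)$, such that
\begin{align}
&Q(x)k_x-(k\Lambda(y))_y=kT(y)-\bar T_a(x)k,\label{k1}\\
&Qk(x,x)+k(x,x)\Lambda=[-T_b\ \ \ \bar T_a-T_a],\label{k2}\\
&Q\lambda'=\lambda A-\bar T_a\lambda+F(x,0)Q(0)C-g\kappa,\label{k3}
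\end{align}
and $\lambda(0)=\kappa$. Here the matrix
\begin{equation}
g(x)=(F+N)(x,0)Q(0)-\lambda(x)B\label{k4}
\end{equation}
is required to be strictly triangular, with either fixed orientation. Boundary conditions for kernels are imposed almost everywhere. These are the equations \cite[(73)--(79)]{WK}.

\begin{lem}\label{lem:k}
Under Assumption \ref{a1}, controller kernels exist for every $\kappa$, with $g$ strictly lower triangular.
\end{lem}
\begin{proof}
See the Appendix.
\end{proof}

For a solution of \eqref{p1}--\eqref{p3}, define
\begin{align}
\cK_xZ(t)&=\int_0^xk(x,y)z(y,t)\,dy+\lambda(x)W(t),\notag\\
\beta(x,t)&=r(x,t)-\cK_xZ(t).\label{beta}
\end{align}
As in \cite{WK}, these satisfy
\begin{align}
\beta_t-Q\beta_x&=\bar T_a\beta+g\,\beta(0,t),\label{b1}\\
\dot W&=(A+B\kappa)W+B\beta(0,t).\label{b2}
\end{align}
Indeed, \eqref{b2} follows from $\beta(0,t)=r(0,t)-\kappa W$. To check \eqref{b1}, let $\dot X=-Q_i(X)$ and $v=k_{ij}(X(t),y)z_j(y,t)$. When $y$ moves with speed $\Lambda_j$, the point $(X,y)$ moves on a characteristic of $k_{ij}$. The product rule and \eqref{k1} therefore give
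\[
v_t+(\Lambda_jv)_y=(\bar T_a(X)k-kT)_{ij}z_j+k_{ij}(Tz)_j .
\]
The terms with $T$ cancel in the sum over $j$. By Lemma \ref{lem:leib}, \eqref{k2} and \eqref{p2}, the integral $G=\int_0^xkz\,dy$ satisfies
\begin{align*}
G_t-QG_x={}&\bar T_aG+T_bp+(T_a-\bar T_a)r\\
&+F(x,0)Q(0)CW-(g+\lambda B)r(0,t).
\end{align*}
By \eqref{p3} and \eqref{k3},
\begin{align*}
(\lambda W)_t-Q(\lambda W)_x={}&\bar T_a\lambda W+\lambda Br(0,t)\\
&-F(x,0)Q(0)CW+g\kappa W.
\end{align*}
Subtracting both identities from $r_t-Qr_x=T_bp+T_ar$ gives \eqref{b1}.

\subsection{Stability analysis under perturbed state feedback}
The state feedback of \cite{WK} imposes $\beta(l,t)=0$. We allow a decaying error in this condition.

\begin{thm}\label{th:state}
Let Assumptions \ref{a1}--\ref{a2} hold, and let the eigenvalues of $A+B\kappa$ have real part less than $-\sigma<0$. If a solution of \eqref{p1}--\eqref{p3} satisfies $|\beta(l,t)|\le\rho e^{-\sigma t}$ for $t>0$, then
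\[
\|Z(t)\|_\infty\le c\,(\rho+|W(2\tau)|)e^{-\sigma t},\qquad t\ge3\tau .
\]
\end{thm}

\begin{proof}
One row of $g$, say row $i$, is zero. Integrating \eqref{b1} along the characteristics in (C2) gives $|\beta_i(x,t)|\le c\rho e^{-\sigma t}$ for $t\ge\tau$. The other component is forced only by $\beta_i(0,\cdot)$, so it obeys the same bound for $t\ge2\tau$. Variation of constants in \eqref{b2} now yields
\begin{equation}
|\beta(x,t)|+|W(t)|\le c\,(\rho+|W(2\tau)|)e^{-\sigma t},\quad t\ge2\tau.\label{bW}
\end{equation}

Fix $t_0\ge3\tau$, put $\rho_0=(\rho+|W(2\tau)|)e^{-\sigma t_0}$, and let
\begin{align*}
\Delta&=\{(y,s)\in\Omega:\ t_0-(L-y)/q\le s\le t_0\},\\
V(x)&=\sup\{|z(y,s)|:\ (y,s)\in\Delta,\ y\le x\}.
\end{align*}
The function $V$ is finite and nondecreasing. By \eqref{bW}, the quantities $\beta$, $W$ and $p(0,s)=(C-\kappa)W-\beta(0,s)$ are at most $c\rho_0$ in norm on $\Delta$.

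If $(y,s)\in\Delta$, then $\Delta$ contains the segment $[0,y]\times\{s\}$. By (C1) and $Q_j\ge q$, it also contains the backward characteristics of $p$ from $(y,s)$ to $x=0$. Estimate $r=\beta+\cK_yZ$ using the segment, and estimate $p$ by integrating \eqref{p1} along these characteristics. This gives
\[
V(x)\le c\rho_0+c\int_0^xV(y)\,dy .
\]
By Gronwall's inequality, $V(L)\le c\rho_0$. Since $\Delta$ contains $[0,l(t_0)]\times\{t_0\}$, the theorem follows.
\end{proof}

\section{Observer design}\label{sec:observer}

\subsection{Observer structure}
The signal $p(l,t)=\eta_t(l,t)-\frac12R(l)U(t)$ is available. The observer has state $\hat Z=(\hat z,\hat W)$, with $\hat z=(\hat p;\hat r)$, and reads
\begin{align}
\hat z_t+\Lambda\hat z_x&=T\hat z-m(x,l)\nu(t),\label{o1}\\
\hat p(0,t)&=C\hat W-\hat r(0,t),\\
\dot{\hat W}&=A\hat W+B\hat r(0,t)+K(l)\nu(t),\label{o3}\\
\hat r(l,t)&=R(l)U(t)+p(l,t),\label{o4}
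\end{align}
where
\[
\nu(t)=(Q(l)-\dot lI)\,(p(l,t)-\hat p(l,t)).
\]
The estimates of $\eta_t$ and $\eta_x$ are $\frac12(\hat r+\hat p)$ and $\frac12Q^{-1}(\hat r-\hat p)$. The corresponding quantity $\hat\Xi$ is equivalent to $\|\hat Z\|^2$.

The \emph{observer kernels} are a bounded function $m(x,y)=(\varphi;\psi)$ on $0\le x\le y\le L$, with $2\times2$ blocks, and a Lipschitz function $K(y)$, such that
\begin{align}
&\Lambda(x)m_x+(mQ(y))_y=T(x)m-m\bar T_b(y),\label{m1}\\
&\Lambda m(x,x)-m(x,x)Q=(T_b-\bar T_b;\,T_b),\label{m2}\\
&(KQ)'+K\bar T_b=AK-B\psi(0,y)-L_0H,\label{m3}
\end{align}
and $K(0)Q(0)=L_0$. Here the matrix
\begin{equation}
H(y)=\varphi(0,y)+\psi(0,y)+CK(y)\label{m4}
\end{equation}
is required to be strictly triangular, with either fixed orientation. These are the kernel equations of \cite[Sec.~IV-C]{WK}.

\begin{lem}\label{lem:m}
Under Assumption \ref{a1}, observer kernels exist for every $L_0$, with $H$ strictly upper triangular.
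\end{lem}
\begin{proof}
See the Appendix.
\end{proof}

In \cite{WK}, $H$ is written as lower triangular. Our existence proof needs the upper form when $Q_1>Q_2$, but the stability proof covers both.

\begin{remark}\label{rem:sign}
The gain in \eqref{o1} is the pair $(\Gamma_1;\Gamma_2)$ of \cite{WK}. The gain in \eqref{o3} is the negative of the $\Gamma_3$ printed there, and this change is necessary. Take $T=0$, $A=0$, $B=C=L_0=I$ and constant $Q,l$, so that $K=-\varphi=Q^{-1}$ and $\psi=0$. With the printed sign, the errors with $\tilde r=0$ obey
\[
\tilde p_t+Q\tilde p_x=-\tilde p(l,t),\quad \tilde p(0,t)=\tilde W,\quad \dot{\tilde W}=\tilde p(l,t).
\]
This system has a mode $e^{st}$ with $s+1=2e^{-sl/Q_1}$ and $s>0$.
\end{remark}

\subsection{Observer error system}
The error $\tilde Z=Z-\hat Z$ satisfies, for any input,
\begin{align}
\tilde z_t+\Lambda\tilde z_x&=T\tilde z+m(x,l)\nu,\label{e1}\\
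\dot{\tilde W}&=A\tilde W+B\tilde r(0,t)-K(l)\nu,\label{e2}\\
\tilde p(0,t)&=C\tilde W-\tilde r(0,t),\qquad\tilde r(l,t)=0,\label{e3}
\end{align}
with $\nu=(Q(l)-\dot lI)\tilde p(l,t)$.

\subsection{Stability analysis of the observer error system}
After a finite time, the error is governed by a homogeneous ODE.

\begin{thm}\label{th:obs}
Let Assumptions \ref{a1}--\ref{a2} hold and let $L_0$ be arbitrary. For every solution of \eqref{e1}--\eqref{e3} there is a function $S$ on $[\tau,\infty)$ with
\begin{equation}
\dot S=(A-L_0C)S,\qquad|S(\tau)|\le c\|\tilde Z(\tau)\|,\label{S1}
\end{equation}
such that, for $t\ge3\tau$,
\begin{equation}
\sup_x|\tilde z(x,t)|+|\tilde W(t)-S(t)|\le c\max_{t-2\tau\le s\le t}|CS(s)|.\label{S2}
\end{equation}
\end{thm}

\begin{proof}
Define $\alpha$ on $\Omega$ by prescribing its \emph{outflow}:
\begin{equation}
\alpha_t+Q\alpha_x=\bar T_b\alpha,\qquad\alpha(l,t)=\tilde p(l,t).\label{alpha}
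\end{equation}
By (C1), this is a scalar ODE with one terminal value on each characteristic. Thus $\alpha$ is well defined and locally bounded.

\emph{Step 1: representation of the error.}
Put
\[
J=\int_x^lm(x,y)\alpha(y,t)\,dy,\qquad\zeta=\tilde z-(\alpha;0)+J .
\]
Let $\dot X=\Lambda_i(X)$. By \eqref{m1} and \eqref{alpha}, the product $v=m_{ij}(X(t),y)\alpha_j(y,t)$ satisfies $v_t+(Q_jv)_y=(T(X)m)_{ij}\alpha_j$. Apply Lemma \ref{lem:leib} on $X\le y\le l$, sum over $j$, and use \eqref{m2}:
\[
J_t+\Lambda J_x=TJ-m(x,l)\nu-T(\alpha;0)+(\bar T_b\alpha;0).
\]
Together with \eqref{e1}, \eqref{e3} and \eqref{alpha}, this gives
\begin{equation}
\zeta_t+\Lambda\zeta_x=T\zeta,\qquad\zeta(l,t)=0 .\label{zeta}
\end{equation}
All four components of $\zeta$ vanish at the same boundary.

Fix $t_0\ge\tau$ and let
\begin{align*}
\Delta&=\{(y,s)\in\Omega:\ |s-t_0|\le y/q\},\\
V(x)&=\sup\{|\zeta(y,s)|:\ (y,s)\in\Delta,\ y\ge x\},
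\end{align*}
with $\sup\emptyset=0$. Note that $s>0$ on $\Delta$. From a point of $\Delta$, follow any characteristic in the direction of increasing $y$. Its speed is at least $q$ in modulus, so it stays in $\Delta$ until it meets $y=l(s)$. Integrating \eqref{zeta} gives $V(x)\le c\int_x^LV(y)\,dy$, and Gronwall's inequality gives $V=0$. Hence
\begin{equation}
\tilde z=(\alpha;0)-\int_x^lm(x,y)\alpha(y,t)\,dy,\qquad t\ge\tau.\label{rep}
\end{equation}

\emph{Step 2: the ODE.}
For $t\ge\tau$ put $S=\tilde W-\int_0^lK\alpha\,dy$. Evaluating \eqref{rep} at $x=0$ gives $\tilde r(0,t)=-\int_0^l\psi(0,y)\alpha\,dy$ and, by \eqref{e3} and \eqref{m4},
\begin{equation}
\alpha(0,t)=CS(t)+\int_0^lH(y)\alpha(y,t)\,dy.\label{a0}
\end{equation}
Lemma \ref{lem:leib}, \eqref{m3} and these two identities give
\begin{align*}
\frac d{dt}\int_0^lK\alpha\,dy
&=\int_0^l\big((KQ)'+K\bar T_b\big)\alpha\,dy\\
&\quad-K(l)\nu+L_0\alpha(0,t)\\
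&=A\int_0^lK\alpha\,dy+B\tilde r(0,t)\\
&\quad-K(l)\nu+L_0CS .
\end{align*}
Subtracting this from \eqref{e2} leaves $\dot S=(A-L_0C)S$.

By \eqref{rep}, the function $h(x)=\int_x^{l(\tau)}|\alpha(y,\tau)|\,dy$ satisfies $-h'\le|\tilde p(x,\tau)|+ch$ and $h(l(\tau))=0$. Thus $h(0)\le c\|\tilde Z(\tau)\|$, which gives the bound in \eqref{S1}.

\emph{Step 3: the estimate.}
One row of $H$, say row $i$, is zero, so $\alpha_i(0,t)=(CS(t))_i$ for $t\ge\tau$. By \eqref{alpha} and (C1),
\[
|\alpha_i(x,t)|\le c\max_{t-\tau\le s\le t}|CS(s)|,\qquad t\ge2\tau.
\]
The integral in the other row of \eqref{a0} involves only $\alpha_i$. The same argument therefore bounds the other component of $\alpha$ by the right side of \eqref{S2} for $t\ge3\tau$. Now \eqref{S2} follows from \eqref{rep} and the definition of $S$.
\end{proof}

\section{Output-feedback controller and stability analysis}\label{sec:output}
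In our notation, the controller of \cite[Sec.~V]{WK} is
\begin{equation}
U(t)=2R(l)^{-1}\big(\cK_l\hat Z(t)-\eta_t(l,t)\big),\label{U}
\end{equation}
where $\eta_t=\frac12(p+r)$. Equations \eqref{p4} and \eqref{U} together are equivalent to
\begin{equation}
r(l,t)=\cK_l\hat Z(t),\qquad U(t)=R(l)^{-1}(r-p)(l,t).\label{cl}
\end{equation}

\begin{lem}\label{lem:wp}
Let Assumptions \ref{a1}--\ref{a2} hold with $\underline M>-q$. Then the closed loop has a unique solution for all bounded Borel initial states $Z(0),\hat Z(0)$.
\end{lem}
\begin{proof}
See the Appendix.
\end{proof}

Initial data in $H^2\times H^1$ give a bounded $z(\cdot,0)$, and no compatibility condition is needed. When $\dot l<-Q_i(l)$, the state $r_i$ flows out through $x=l(t)$, so its boundary condition overdetermines the plant. We do not claim existence in that case. The main theorem, like \cite[Theorem 4]{WK}, places no restriction on $\underline M$.

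\begin{thm}\label{th:main}
Let Assumptions \ref{a1}--\ref{a3} hold, and fix any controller and observer kernels. Consider a solution of the plant \eqref{p1}--\eqref{p4} with the observer \eqref{o1}--\eqref{o4} and the controller \eqref{U}. Put $n_0=\|Z(0)\|+\|\hat Z(0)\|$.

1) For all $t\ge0$,
\[
\|Z(t)\|+\|\hat Z(t)\|\le c\,n_0e^{-\sigma t}.
\]
Equivalently, $\Xi(t)+\hat\Xi(t)\le c\,(\Xi(0)+\hat\Xi(0))e^{-2\sigma t}$.

2) The input $U$ is bounded, and for $t\ge3\tau$,
\[
|U(t)|+\|Z(t)\|_\infty+\|\hat Z(t)\|_\infty\le c\,n_0e^{-\sigma t}.
\]
\end{thm}

\begin{proof}
We first bound the growth on $[0,3\tau]$. The energy
\[
E(Z)=|W|^2+\int_0^l\big(p^TQ^{-1}p+3r^TQ^{-1}r\big)dx
\]
is equivalent to $\|Z\|^2$. Differentiate it by Lemma \ref{lem:leib}. By \eqref{p2} and Young's inequality, the terms at $x=0$ satisfy
\[
|p(0,t)|^2-3|r(0,t)|^2+2W^TBr(0,t)\le c|W|^2 .
\]
The terms at $x=l$ are at most $6|r(l,t)|^2-\delta|p(l,t)|^2$, where $\delta=(q-\overline M)/\max Q_1>0$. The same computation applies to \eqref{e1}--\eqref{e3}, where $\tilde r(l,t)=0$ and $|\nu|\le c|\tilde p(l,t)|$. Hence
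\begin{align*}
\tfrac d{dt}E(Z)&\le cE(Z)+6|\cK_l\hat Z|^2\le cE(Z)+cE(\tilde Z),\\
\tfrac d{dt}E(\tilde Z)&\le cE(\tilde Z)+c\|\tilde Z\||\tilde p(l,t)|-\delta|\tilde p(l,t)|^2\\
&\le cE(\tilde Z).
\end{align*}
It follows that
\begin{equation}
\|Z(t)\|+\|\tilde Z(t)\|\le c\,n_0,\qquad0\le t\le3\tau.\label{growth}
\end{equation}

By Theorem \ref{th:obs} and \eqref{growth}, $|S(t)|\le cn_0e^{-\sigma t}$ for $t\ge\tau$, and so $\|\tilde Z(t)\|_\infty\le cn_0e^{-\sigma t}$ for $t\ge3\tau$. With \eqref{growth} and \eqref{cl}, this gives
\[
|\beta(l,t)|=|\cK_l\tilde Z(t)|\le c\|\tilde Z(t)\|\le c\,n_0e^{-\sigma t},\qquad t>0.
\]
Theorem \ref{th:state} now yields $\|Z(t)\|_\infty\le cn_0e^{-\sigma t}$ for $t\ge3\tau$. The same bound holds for $\hat Z=Z-\tilde Z$ and, by \eqref{cl}, for $U$. Up to time $3\tau$ the input is bounded by \eqref{cl}, because $z$ is locally bounded. This proves 2), and 1) follows from 2) and \eqref{growth}.
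\end{proof}

\section{Application to vibration suppression of the DCV}\label{sec:dcv}
We return to the matrices \eqref{ABC}. Any rigid translation of the cable, with $\hat Z=0$, is an equilibrium of the closed loop. Convergence can therefore hold only up to a translation. For $L_0=(L_1;L_2)$,
\begin{equation}
A-L_0C=\begin{bmatrix}0&I-2L_1\\0&A_v\end{bmatrix},\label{block}
\end{equation}
where $A_v=D_3-D_4Q(0)^{-1}-2L_2$. The spectrum of $A_v$ can be assigned freely through $L_2$. That of $A+B\kappa$ can be assigned freely if $D_4$ is invertible.

\begin{cor}\label{cor:dcv}
Let Assumptions \ref{a1}--\ref{a2} hold, let $A,B,C$ be given by \eqref{ABC}, and let the eigenvalues of $A+B\kappa$ and $A_v$ have real part less than $-\sigma<0$. For every closed-loop solution there is $\eta_\infty\in\mathbb R^2$, with $|\eta_\infty|\le cn_0$, such that both conclusions of Theorem \ref{th:main} hold with $W(t)$ replaced by $W(t)-(\eta_\infty;0)$ on their left sides. In particular, the vibration energy, the payload velocity and the inputs decay exponentially.
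\end{cor}

\begin{proof}
Neither \eqref{growth} nor Theorem \ref{th:obs} uses Assumption \ref{a3}. By \eqref{S1} and \eqref{block}, there is $\eta_\infty$ with $|\eta_\infty|\le cn_0$ and $|S(t)-(\eta_\infty;0)|\le cn_0e^{-\sigma t}$. Let $Z_\infty$ be the state with $z=0$ and $W=(\eta_\infty;0)$. Since $C(\eta_\infty;0)=0$, \eqref{S2} gives
\[
\|\tilde Z(t)-Z_\infty\|_\infty\le c\,n_0e^{-\sigma t},\qquad t\ge3\tau.
\]
Moreover, $Z-Z_\infty$ solves \eqref{p1}--\eqref{p4}, and $\hat Z=(Z-Z_\infty)-(\tilde Z-Z_\infty)$. The rest of the proof of Theorem \ref{th:main} applies to $Z-Z_\infty$ and $\tilde Z-Z_\infty$.
\end{proof}

\section{Conclusion and future work}\label{sec:end}
Under Assumptions \ref{a1}--\ref{a3}, stability of the sign-corrected design of \cite{WK} follows from two Gronwall arguments in space and one energy bound on a finite time interval. The first Gronwall argument recovers the plant from the boundary ODE, and the second reduces the observer error to a homogeneous ODE. For the DCV, whose position is undetectable, the same argument gives convergence up to a translation. Robustness to model errors and the nonlinear cable model are not treated here and remain for future work.

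\section*{Appendix}
The existence proofs use one estimate. If a function $\omega$ increases at rate at least $\epsilon>0$ along a path that ends at $P$, then
\begin{equation}
\int_{\rm path}e^{\mu\omega}\,ds\le\frac{e^{\mu\omega(P)}}{\epsilon\mu},\qquad\mu>0.\label{wt}
\end{equation}
Give the bounded Borel functions the complete norm $\sup e^{-\mu\omega}|\cdot|$. Integration along such paths then has norm $O(1/\mu)$, and carrying a boundary value along them has norm at most one.

\textbf{\emph{Proof of Lemma \ref{lem:k}:}}
The rows of \eqref{k1}--\eqref{k4} do not interact, so fix a row $i$. The characteristics have velocity $(Q_i(x),-Q_j(y))$ for $F_{ij}$ and $(Q_i(x),Q_j(y))$ for $N_{ij}$. We use only the following structure, in which all coefficients and data are bounded.
\begin{itemize}
\item The derivative of $F_{ij}$ or $N_{ij}$ along its characteristic is linear in the row $k_i(x,y)$.
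\item $\lambda_i'$ is linear in $\lambda_i(x)$ and $k_i(x,0)$, and $\lambda_i(0)$ is given.
\item All $F_{ij}$, and $N_{ij}$ for $j\ne i$, are given on $y=x$. For $N_{ii}$, condition \eqref{k2} reads $0=0$.
\item For $j\ge i$, the requirement $g_{ij}=0$ expresses $N_{ij}(x,0)$ linearly in $F_{ij}(x,0)$ and $\lambda_i(x)$.
\end{itemize}
As in \cite{WK}, we add the condition $N_{21}(L,y)=0$.

Choose $\theta$ with $\max(Q_2/Q_1)<\theta<1$, and put
\[
\omega(x,y)=\int_0^x\frac{ds}{Q_i(s)}-\theta\int_0^y\frac{ds}{Q_i(s)} .
\]
Its derivative along the characteristics is $1+\theta Q_j(y)/Q_i(y)$ for $F_{ij}$ and $1-\theta Q_j(y)/Q_i(y)$ for $N_{ij}$. These numbers are bounded away from zero, and they are negative only for $N_{21}$.

Follow each characteristic in the direction of decreasing $\omega$ until it leaves the triangle. It ends on $y=x$ for $F_{ij}$, on $y=0$ for $N_{ii}$, on $y=0$ or $y=x$ for $N_{12}$, and on $y=x$ or $x=L$ for $N_{21}$. These are exactly the sides that carry the data. Where two data meet at a corner, use the one on $y=x$. Give $\lambda_i(x)$ the weight $\omega(x,0)$, and integrate its equation from $x=0$.

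The resulting integral equations define an affine map as follows. Put the old unknowns in all integrands. Compute the new $F_{ij}$ and $\lambda_i$ first, and then the new $N_{ij}$, using the new $F_{ij},\lambda_i$ in the data on $y=0$. By \eqref{wt}, this map has Lipschitz constant $O(1/\mu)$. For large $\mu$ it is a contraction, and its fixed point is the required row. \hfill$\square$

\textbf{\emph{Proof of Lemma \ref{lem:m}:}}
Put $F^*(x,y)=\psi(y,x)^T$, $N^*(x,y)=\varphi(y,x)^T$ and $\lambda^*=K^T$. The transposes of \eqref{m1}--\eqref{m4} have the same characteristics and the same four properties as above, with $H^T$ in place of $g$. The same contraction gives a solution with $H^T$ strictly lower triangular. \hfill$\square$

\textbf{\emph{Proof of Lemma \ref{lem:wp}:}}
Work on a finite time interval. Since $-q<\underline M\le\dot l\le\overline M<q$, each characteristic enters $\Omega$ once, at a point where its component is prescribed. At $t=0$ we use the initial value. Integrate each equation from that point, with the old unknowns in all integrands. Update in the order $W,r,p$, and use the new values in the boundary terms that are not integrals.

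For the error system \eqref{e1}--\eqref{e3}, take $\omega=t$. By \eqref{wt} the map is a contraction for large $\mu$, which determines $\tilde Z$.

It remains to solve \eqref{p1}--\eqref{p3} with $r(l,t)=\cK_lZ-\cK_l\tilde Z$. Take $\omega=t+\epsilon(x-l(t))$, and give $W(t)$ the weight $\omega(0,t)\le\omega(l,t)$. For small $\epsilon>0$, $\omega$ increases at rate at least $1/2$ along the characteristics and along $x=0$. It also increases at rate $\epsilon$ in $x$, so \eqref{wt} applies to the spatial integral in $\cK_lZ$ as well. The map is again a contraction for large $\mu$. This determines $Z$ and $\hat Z=Z-\tilde Z$ uniquely on every finite interval. \hfill$\square$

\end{document}
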